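\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Far}{\mathrm{FAR}}
\DeclareMathOperator{\lin}{span}

\title{The exact ``far enough'' threshold for intersections of balls in regular, positively curved norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of the distance to a point $c$ over an intersection of balls of radius $R$, when $c$ lies farther than $\lambda R$ from the intersection. The norm is assumed positively curved and regular, which means monotone, efficiently computable, and subject to H\"older bounds on its Hessian and its convexity. We give a constant $\Lambda\in[1,\infty]$, defined by the curvature of the unit sphere, such that the problem is solvable in polynomial time for $\lambda\ge\Lambda$ and is NP-hard for $\lambda<\Lambda$, the accuracy being given in binary. Next we prove that $\Lambda$ is finite only if the space is isomorphic to an inner product space or contains almost isometric copies of every $\ell_\infty^k$. Both cases occur. For the Euclidean norm the known condition $\lambda\ge1$ is optimal. For $\ell_p$, with rational $p\in[1,\infty)$ and $p\ne2$, the problem is NP-hard for every $\lambda$.
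\end{abstract}

\section{Introduction}

In this paper we determine how far a point must be from an intersection of equal balls for the farthest point problem to become tractable. Without such a requirement the problem is NP-hard, both over polytopes \cite{BGKL} and over intersections of Euclidean balls \cite{XYW}. Costandin, Gavrea and Costandin \cite{CGC} reduced it to convex minimization when the balls are Euclidean, have a common radius $R$, and the point is at distance more than $R$ from their intersection. Other sufficient conditions are given in \cite{Beck} and \cite{XYW}. These methods use the fact that a difference of squared Euclidean distances is affine. They do not say whether a different algorithm could work at a smaller distance, or what happens in another norm.

We answer both questions for the regular, positively curved norms defined below. To each one we attach a number $\Lambda$, the constant in a triangle inequality for its curvature. Beyond distance $\Lambda R$ a single convex program solves the problem. If $\Lambda$ is replaced by any smaller constant, no algorithm is polynomial in the data and in the number of correct digits, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{T:main}). Next we show that a norm with $\Lambda<\infty$ is either Euclidean up to constants independent of the dimension, or has nearly cubical sections of every dimension (Corollary~\ref{C:main}). In every other geometry of this class no distance is far enough. This second result follows from a theorem on general Banach spaces which assumes no smoothness (Theorem~\ref{T:banach}).

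The closest geometric work concerns \emph{generating sets}, the convex bodies of which every nonempty intersection of translates is a Minkowski summand; see \cite{MSS} for polytopes and \cite{BP} in general. Ivanov \cite{Iv} gave a criterion for smooth generating sets and showed that they need not be ellipsoids, see also \cite{HK}. Our Lemma~\ref{L:convex} is a version of Blaschke's rolling argument \cite[Section 3.2]{Sch}, and we claim no novelty for its case $\lambda=1$. In that case the curvature condition resembles the one of Ma, Trudinger and Wang \cite{MTW}. Farthest points of strongly convex sets are studied in \cite{BI}. Our hardness proof starts from a construction of Pardalos and Vavasis \cite{PV}. The contributions of this paper are the hardness at every $\lambda<\Lambda$ and the dimension-free description of the spaces in which $\Lambda$ can be finite.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the norm under study and $\|\cdot\|_*$ is its dual. Closed balls $B(x,r)$, unit vectors and distances $d(\cdot,\cdot)$ refer to $\|\cdot\|$. The unit ball is $K$, and $h_S$ is the support function of a set $S$.

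\subsection{Norms of interest}
Let $\R^\infty=\bigcup_n\R^n$ be the space of finitely supported sequences. We call a norm on $\R^\infty$ \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] The coordinate vectors have norm one, and the coordinate projections onto each $\R^n$ do not increase the norm.
\item[(R2)] For rational $x$, one can compute $\|x\|$ to $k$ binary places in time polynomial in $k$ and the size of $x$.
\item[(R3)] The norm is $C^2$ on each $\R^n\setminus\{0\}$, with Hessian $H$. There are $\alpha\in(0,1]$ and a polynomial $\pi$ such that, for all unit vectors $x,y\in\R^n$,
\[
|H(x)|\le 2^{\pi(n)},\quad |H(x)-H(y)|\le2^{\pi(n)}|x-y|^\alpha,\quad |x-y|\le2^{\pi(n)}(2-\|x+y\|)^\alpha .
\]
\end{enumerate}
The constants may grow exponentially with $n$, so neither uniform smoothness nor uniform convexity is assumed. The $\ell_p$ norms with rational $p\ge2$ are regular.

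A regular norm is strictly convex. For $g\ne0$ let $q(g)$ be the unique unit vector with $g^Tq(g)=\|g\|_*$, and define
\[
\kappa(g,\xi)=\|g\|_*\;\xi^TH(q(g))\,\xi,\qquad \kappa(0,\xi)=0 .
\]
By (R1) these quantities do not depend on the space $\R^n$ in which $g$ and $\xi$ are placed. The norm is \emph{positively curved} if $\kappa(g,\xi)>0$ for all nonzero $g,\xi$ with $g^T\xi=0$. We define $\Lambda$ as the least constant such that, in every dimension and for every $k$,
\begin{equation}\label{E:Lambda}
\kappa(g_1+\dots+g_k,\xi)\le\Lambda\sum_{i=1}^k\kappa(g_i,\xi)\qquad\text{whenever } g_1^T\xi=\dots=g_k^T\xi=0 .
\end{equation}
If there is no such constant, $\Lambda=\infty$. Taking $k=1$ shows $\Lambda\ge1$. For the Euclidean norm, $\kappa(g,\xi)=|g||\xi|^2$ when $g^T\xi=0$, so $\Lambda=1$.

For a fixed norm and a fixed rational $\lambda>0$, the problem $\Far(\lambda)$ is the following. The input consists of rational $c,c^1,\dots,c^m\in\R^n$ and $R,\epsilon>0$, written in binary. It is promised that
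\[
\C=\bigcap_{j=1}^mB(c^j,R)
\]
contains a ball of radius $\epsilon$ and that $d(c,\C)>\lambda R$. One must find $x\in\C$ with $\|x-c\|\ge\max_{y\in\C}\|y-c\|-\epsilon$. We may assume $n\ge2$ and, by scaling, $R=1$.

\section{Main results}
We first construct a convex function which tests the inclusion of $\C$ in a large ball. We then show that its range of validity is the range of tractability. Finally we study the norms for which this range is nonempty.

\subsection{A convex test for inclusion}
Taylor's formula and homogeneity give, for $g\neq0$ and $\rho>0$,
\begin{equation}\label{E:taylor}
\|g\|_*\big(\|\rho\,q(g)+x\|-\rho\big)=g^Tx+\frac{\kappa(g,x)}{2\rho}+o(|x|^2).
\end{equation}
If $\rho$ is bounded below by a positive constant and $\|x\|\le\rho/2$, then (R3) bounds the remainder by $2^{\mathrm{poly}(n)}\|g\|_*|x|^{2+\alpha}$.

\begin{lemma}\label{L:convex}
Let the norm be regular and positively curved, and let $\Lambda\le\lambda<\infty$. If $\C\subset\R^n$ is a finite intersection of unit balls with nonempty interior, then
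\[
G(g)=\lambda\|g\|_*-h_\C(g)
\]
is convex on $\R^n$.
\end{lemma}
\begin{proof}
Fix $w\ne0$ and $v$, and let $x^\star$ maximize $w^Tx$ on $\C$. By the Karush--Kuhn--Tucker conditions, $w=\sum_ig_i$, where $g_i\ne0$ and $q(g_i)=x^\star-c^i$ for some of the active balls. Let $x^\star+z_t$ maximize $(w+tv)^Tx$ on $\C$. Then
\[
g_i^Tz_t\le0\quad\text{for all } i,\qquad w^Tz_t\ge-t\,v^Tz_t .
\]
Positive curvature gives $b>0$ with $w^Tz\le-b|z|^2$ on $\C-x^\star$. Hence $z_t=O(t)$, and then $g_i^Tz_t=O(t^2)$ for every $i$.

Every sequence $t\to0$ therefore has a subsequence along which $z_t/t\to\xi$, with $g_i^T\xi=0$ for all $i$. Apply \eqref{E:taylor} to the inequalities $\|q(g_i)+z_t\|\le1$, add the results, and use \eqref{E:Lambda}. Along the subsequence this gives
\[
h_\C(w+tv)-h_\C(w)-t\,v^Tx^\star=(w+tv)^Tz_t\le t^2\Big(v^T\xi-\frac{\kappa(w,\xi)}{2\lambda}\Big)+o(t^2).
\]
Evaluating $w+tv$ at the unit vector in the direction of $q(w)+t\xi/\lambda$ gives
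\[
\lambda\big(\|w+tv\|_*-\|w\|_*-t\,v^Tq(w)\big)\ge t^2\Big(v^T\xi-\frac{\kappa(w,\xi)}{2\lambda}\Big)-o(t^2).
\]
Since the sequence was arbitrary,
\[
G(w+tv)\ge G(w)+t\,v^T(\lambda q(w)-x^\star)-o(t^2)\qquad(t\to0).
\]
Thus, on a segment avoiding the origin and for any $\delta>0$, the function $G+\delta|\cdot|^2$ minus an affine function has no interior maximum. So $G$ is convex on such segments, and by continuity on all segments.
\end{proof}

\begin{remark}
For $r\ge\lambda$, the inclusion $\C\subseteq B(c,r)$ holds exactly when the convex function $G(g)+(r-\lambda)\|g\|_*+g^Tc$ is nonnegative. Also, $G$ is convex and positively homogeneous, so $G=h_D$ for a compact convex set $D$. This means $\C+D=\lambda K$.
\end{remark}

\subsection{Complexity analysis}
We use the ellipsoid method in the form of \cite[Theorem 4.3.13]{GLS}. Suppose a convex body is given by a weak membership oracle together with an inner and an outer ball, and a convex function on $\R^n$ is given by an approximate evaluation oracle. Then the function can be weakly minimized over the body in oracle-polynomial time. Our functions are Lipschitz, so a small contraction towards the inner center makes the output exactly feasible.

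By (R1), $\|\cdot\|$ and $|\cdot|$ agree up to factors polynomial in $n$. If $x$ is a unit vector and $g^Tx\ge(1-\delta)\|g\|_*$, then $\|x+q(g)\|\ge2-\delta$, so
\begin{equation}\label{E:holder}
|x-q(g)|\le2^{\pi(n)}\delta^\alpha .
\end{equation}
Consequently $q$ is $\alpha$-H\"older away from the origin, and $\|g\|_*$ and $q(g)$ can be computed to any number of digits in polynomial time. The same holds for $\kappa(g,\xi)$, by a second difference quotient in \eqref{E:taylor}.

The next lemma is the construction of \cite{PV}, arranged so that the polytope has an explicit interior point.

\begin{lemma}\label{L:PV}
From an instance of Subset Sum one can construct in polynomial time a rational $\eta>0$, a rational vector $\ell$, and rational inequalities defining a polytope $P$ in variables $(s,y)$, with $s$ scalar. Some point satisfies all the inequalities with slack at least $\eta$, and
\[
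V=\max_{(s,y)\in P}\ \big(s^2-\ell^Ty\big)
\]
satisfies $V\ge0$ if the instance is solvable and $V\le-\eta$ otherwise.
\end{lemma}
\begin{proof}
Let the instance be $\sum_{i=1}^\nu A_ib_i=A_0$, $b\in\{0,1\}^\nu$, with positive integers $A_i$ and $A_0<A:=\sum_{i\ge1}A_i$. Put $\omega_i=4^{-i}$ and $\eta=16^{-\nu}/(24A)$. The vector $y$ consists of variables $b_i$ and $b_{ij}$, $i<j$. Define $P$ by
\[
0\le b_i\le1,\quad \max\{0,b_i+b_j-1\}\le b_{ij}\le2,\quad \Big|\sum A_ib_i-A_0\Big|\le\tfrac12,\quad \Big|s-\sum\omega_ib_i\Big|\le\eta,
\]
and let $\ell^Ty=\sum\omega_i^2b_i+2\sum_{i<j}\omega_i\omega_jb_{ij}$. The point $b_i=A_0/A$, $b_{ij}=3/2$, $s=\sum\omega_ib_i$ has the required slack. A binary solution, with $b_{ij}=b_ib_j$ and $s=\sum\omega_ib_i$, gives $V\ge0$.

On $P$ we have $b_ib_j-b_{ij}\le\min\{b_ib_j,(1-b_i)(1-b_j)\}\le b_i(1-b_i)$. Since $\sum_{j>i}\omega_j\le\omega_i/3$,
\[
\ell^Ty-\Big(\sum\omega_ib_i\Big)^2\ge\frac13\sum\omega_i^2\,b_i(1-b_i).
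\]
If there is no binary solution, rounding shows that some $b_i$ is at least $1/(2A)$ away from $\{0,1\}$. The right side is then at least $2\eta$. As $s^2\le(\sum\omega_ib_i)^2+\eta$, we obtain $V\le-\eta$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{T:main}
Fix a regular norm and a rational $\lambda>0$.
\begin{enumerate}
\item If $\lambda\ge\Lambda$ and the norm is positively curved, then $\Far(\lambda)$ is solvable in polynomial time.
\item If $\lambda<\Lambda$, then $\Far(\lambda)$ is NP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} Minimizing $\max_j\|x-c^j\|$ over $B(c^1,1)$ yields a ball of radius $\epsilon/2$ inside $\C$. We can therefore optimize linear functions over $\C$ and evaluate $h_\C$. By Lemma~\ref{L:convex},
\[
\Psi(g)=h_\C(g)-g^Tc-\lambda\|g\|_*
\]
is concave. Let $\rho=\max_{x\in\C}\|x-c\|>\lambda$. The maximum of $\Psi$ over $\|g\|_*\le1$ equals $\rho-\lambda$. Compute an $\epsilon/2$-optimal $g$, and then $x\in\C$ with $g^Tx\ge h_\C(g)-\epsilon/2$. Since $\|x-c\|>\lambda$,
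\[
\rho-\lambda-\epsilon\le g^T(x-c)-\lambda\|g\|_*\le\|g\|_*\big(\|x-c\|-\lambda\big)\le\|x-c\|-\lambda .
\]

\emph{Part 2.} The idea is that a single violation of \eqref{E:Lambda} supplies the term $s^2$ of Lemma~\ref{L:PV}. The polytope is cut out by further balls, at a scale where their curvature is negligible.

\emph{The fixed data.} Fix a rational $r$ with $\lambda<r<\Lambda$. In some $\R^d$ there are $\xi$ and $g_1,\dots,g_k\in\xi^\perp$ such that, with $w=\sum g_i$,
\[
\gamma:=\frac{\kappa(w,\xi)}{2r}-\frac12\sum_{i=1}^k\kappa(g_i,\xi)>0 .
\]
By continuity we may take these vectors rational. We may also take the $g_i$ linearly independent. For this, choose an optimal vertex of the linear program $\min\{\sum t_i\kappa(g_i,\xi):t\ge0,\ \sum t_ig_i=w\}$ and keep the nonzero vectors $t_ig_i$. Complete them to a rational basis $g_1,\dots,g_{d-1}$ of $\xi^\perp$, and put $g_0=\xi/|\xi|^2$. These data do not depend on the instance.

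\emph{The polytope.} Take $P,\ell,\eta,V$ from Lemma~\ref{L:PV}, let $n=d+\dim y$, and let $\tau>0$ be small. The notation $O_*$ hides factors $2^{\mathrm{poly}(\text{instance size})}$ that do not depend on $\tau$. Introduce coordinates $(s,z,y)$ on $\R^n$ by
\[
g_0^Tx=\tau^2s,\qquad g_i^Tx=\tau^3z_i\quad(1\le i<d),\qquad(x_{d+1},\dots,x_n)=\tau^3y .
\]
Let $\Pi$ be given by $(s,y)\in P$ and $|z_i|\le1$. On $\Pi$ we have $x=\tau^2s\,\xi+O_*(\tau^3)$.

After multiplication by $\tau^3$, each inequality of $\Pi$ reads $a^Tx\le a_0$, where $|a|=O_*(1)$, $1/|a|=O_*(1/\tau)$ and $a_0=O_*(\tau^3)$. Put $\theta=a_0/\|a\|_*=O_*(\tau^2)$, and associate with the inequality the unit ball centered at $-(1-\theta)q(a)$. This ball lies in the half-space $a^Tx\le a_0$. By \eqref{E:taylor},
\begin{equation}\label{E:facet}
\|a\|_*\big(\|x+(1-\theta)q(a)\|-1\big)=a^Tx-a_0+O_*(\tau^4)\qquad(x\in\Pi).
\end{equation}
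So the intersection of these balls lies in $\Pi$. For small $\tau$ it contains every point whose coordinates $(s,z,y)$ satisfy the inequalities with slack $\tau^{1/2}$.

\emph{The remaining balls and the objective.} Add the unit balls centered at $-q(g_i)$, $1\le i\le k$, and let $\C$ be the intersection of all the balls. Put
\[
F_i=\tau^3z_i+\tfrac12\tau^4\kappa(g_i,\xi)s^2,\qquad\beta=\alpha^2 .
\]
On $\Pi$, formula \eqref{E:taylor} gives
\begin{equation}\label{E:mainball}
\|g_i\|_*\big(\|x+q(g_i)\|-1\big)=F_i+O_*(\tau^{4+\beta}).
\end{equation}
Let $w'=(w,-\tau\gamma\ell)\in\R^n$ and $c=-r\,q(w')$. By \eqref{E:holder} and (R3), $\kappa(w',\xi)=\kappa(w,\xi)+O_*(\tau^\beta)$. Hence, on $\Pi$,
\begin{equation}\label{E:objective}
\|w'\|_*\big(\|x-c\|-r\big)=\sum_{i=1}^kF_i+\gamma\tau^4\big(s^2-\ell^Ty\big)+O_*(\tau^{4+\beta}).
\end{equation}

On $\C$ we have $F_i\le O_*(\tau^{4+\beta})$ by \eqref{E:mainball}, which bounds \eqref{E:objective} from above. For a lower bound, take an optimal point of $P$ and move it by $O_*(\tau^{1/2})$ towards the interior point, so that it has slack $\tau^{1/2}$. Choose $z_i$ with $F_i=-\tau^{4+\beta/2}$ for $i\le k$, and $z_i=0$ for $i>k$. Then $z=O_*(\tau)$, and the point lies in $\C$ by \eqref{E:facet} and \eqref{E:mainball}. We conclude that
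\begin{equation}\label{E:value}
\|w'\|_*\Big(\max_{x\in\C}\|x-c\|-r\Big)=\gamma\tau^4\big(V+O_*(\tau^{\beta/2})\big).
\end{equation}

\emph{The promises and the rounding.} We have $d(c,\C)\ge r-O_*(\tau^2)$. Let $x^0$ have as coordinates the interior point of $P$ and $z_i=-1/2$. By \eqref{E:facet} and \eqref{E:mainball}, its distance to each center is at most $1-\tau^4$ when $\tau$ is small.

Replace $c$ and the centers by rational points at distance at most $\tau^{10}$. Each of the old and the new intersection, contracted towards $x^0$ by the factor $1-\tau^5$, lies in the other. So the distances from $c$ change by $O(\tau^5)$, and both promises hold with $\epsilon=\tau^5$. All the requirements on $\tau$ are met by some $\tau=2^{-\mathrm{poly}(\text{instance size})}$, which we also choose so that the total error in $V$ is below $\eta/3$. The instance is computable in polynomial time, and by \eqref{E:value} a solution of it decides Subset Sum.
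\end{proof}

\subsection{Spaces with a finite threshold}
In this subsection $Y$ is a real Banach space with unit ball $K$ and dual unit ball $K^*$. Functionals are written $g(x)$, and we drop the star from their norm. We say that a normed space \emph{contains cubes} if, for every $k$ and $\delta>0$, it has a subspace $(1+\delta)$-isomorphic to $\ell_\infty^k$.

For $\lambda\ge1$, we say that $Y$ has property $S(\lambda)$ if for every $z$ with $\|z\|<1$ there are convex sets $S_z,D_z$ such that
\[
S_z+D_z=\lambda K,\qquad\pm z\in S_z,\qquad S_z\text{ lies in every unit ball containing }\pm z .
\]
A ball of radius less than one is an intersection of unit balls. So $S_z$ also lies in every such ball containing $\pm z$.

We use ultraproducts along a free ultrafilter on $\mathbb N$ \cite{Hei}. Recall that an ultraproduct of subspaces of a space $X$ is \emph{finitely representable} in $X$, that is, its finite-dimensional subspaces embed almost isometrically in $X$.

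\begin{lemma}\label{L:S}
Property $S(\lambda)$ passes to ultraproducts. If a regular, positively curved norm has $\Lambda\le\lambda<\infty$, then every $(\R^n,\|\cdot\|)$, $n\ge2$, has property $S(\lambda)$.
\end{lemma}
\begin{proof}
For $z=(z_n)$ take the ultraproducts of the sets $S_{z_n}$ and $D_{z_n}$. Only the last requirement needs checking. If $\|x\pm z\|\le1$ and $0<\theta<1$, then $\|\theta x\pm z\|<1$. Hence $S_{z_n}\subseteq B(\theta x_n,1)$ along the ultrafilter, and $S_z\subseteq B(\theta x,1)$. Now let $\theta\to1$.

In $\R^n$ put $S_0=\{0\}$. For $z\ne0$ let $S_z$ be the intersection of all unit balls containing $\pm z$. It is the limit of a decreasing sequence of finite intersections, each of which has $0$ in its interior by strict convexity. By Lemma~\ref{L:convex}, $\lambda h_K-h_{S_z}$ is convex. It is therefore the support function of a set $D_z$ as required.
\end{proof}

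For $g\in Y^*$ and $\|z\|<1$ we define
\[
\phi(g,z)=\|g\|-\sup\{g(x):x\pm z\in K\}.
\]
This function replaces $\kappa$ in the absence of smoothness. It is nonnegative and absolutely homogeneous in $g$. It is convex and even in $z$, with $\phi(g,0)=0$. Let $E$ be the set of extreme points of $K^*$.

\begin{lemma}\label{L:phi}
If $Y$ has property $S(\lambda)$, then
\begin{align}
&\lambda\,\phi(g,z/\lambda)\le h_{S_z}(g)\le\phi(g,z),\label{P1}\\
&\lambda\,\phi\Big(\sum g_i,\,z/\lambda\Big)\le\sum\phi(g_i,z),\label{P2}\\
&\phi\Big(\sum g_i,\,z\Big)\ge\sum|g_i(z)|\quad\text{if }\Big\|\sum g_i\Big\|=\sum\|g_i\|,\label{P3}\\
&\phi(u,tz)=t|u(z)|+o(t)\quad\text{as }t\downarrow0,\text{ for }u\in E,\ z\in Y.\label{P4}
\end{align}
\end{lemma}
\begin{proof}
If $x\pm z\in K$, then $S_z\subseteq K-x$. This gives the right half of \eqref{P1}. If $y\in D_z$, then $(y\pm z)/\lambda\in K$. Since $h_{D_z}(g)=\lambda\|g\|-h_{S_z}(g)$, this gives the left half. Subadditivity of $h_{S_z}$ yields \eqref{P2}. For \eqref{P3}, add the inequalities $g_i(x)\le\|g_i\|-|g_i(z)|$, valid when $x\pm z\in K$.

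The sets $K-tz$ and $K+tz$ have a common interior point. By Fenchel duality there are $a_t,b_t\in Y^*$ with $a_t+b_t=u$ and
\[
\phi(u,tz)=1-\|a_t\|-\|b_t\|+t(a_t-b_t)(z)\le t(a_t-b_t)(z).
\]
Since $\phi\ge0$, we have $\|a_t\|+\|b_t\|\le1+O(t)$. Any weak$^*$ cluster point $(a,b)$ thus satisfies $a+b=u$ and $\|a\|+\|b\|\le1$. As $u$ is extreme, $a$ and $b$ are nonnegative multiples of $u$, and $|(a-b)(z)|\le|u(z)|$. This proves the upper bound in \eqref{P4}. The lower bound is \eqref{P3} with one term.
\end{proof}

Call two elements of $E$ equivalent if they are equal or belong to a common minimal linearly dependent subset of $E$. This is the connectivity relation of a matroid. It is an equivalence relation, and the linear spans of its classes form a direct sum \cite[Chapter 4]{Ox}. For a unit vector $x$ put $N(x)=\{g\in K^*:g(x)=1\}$. The extreme points of this weak$^*$ compact convex set belong to $E$.

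\begin{lemma}\label{L:classes}
Let $Y$ have property $S(\lambda)$.
\begin{enumerate}
\item If $g_1,\dots,g_k$ lie in the spans of different classes, then $\|\sum g_j\|=\sum\|g_j\|$.
\item Each $N(x)$ contains at most two elements of any class. It contains at most one if the span of the class has dimension at least three.
\item If there are at least $k$ classes, then $Y$ contains a $(1+\delta)$-isomorphic copy of $\ell_\infty^k$ for every $\delta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call the span $L$ of finitely many $u_i\in E$ a \emph{flat}. We claim that
\begin{equation}\label{E:flat}
a+b\in L,\quad\|a+b\|=\|a\|+\|b\|\quad\Longrightarrow\quad a,b\in L .
\end{equation}
Write $a+b=\sum\mu_iu_i$ and let $z\in\bigcap\ker u_i$. By \eqref{P3}, \eqref{P2} and \eqref{P4},
\[
t|a(z)|\le\lambda\,\phi(a+b,tz/\lambda)\le\sum|\mu_i|\,\phi(u_i,tz)=o(t).
\]
So $a$ vanishes on $\bigcap\ker u_i$, which proves the claim. Conversely, if a finite-dimensional subspace $L\neq\{0\}$ satisfies \eqref{E:flat}, then the extreme points of $K^*\cap L$ belong to $E$, so $L$ is a flat. It follows that intersections of flats are flats.

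\emph{Part 1.} Put each $g_j$ in a flat $L_j$ spanned by elements of its class, and let $L=\bigoplus L_j$. Every element of $E\cap L$ lies in one of the $L_j$, and $K^*\cap L$ is the convex hull of $E\cap L$. So $L$ is the $\ell_1$-sum of the $L_j$.

\emph{Part 2.} If a class spans at most a plane, its elements in $N(x)$ are collinear extreme points, so there are at most two. Suppose that its span has dimension at least three, and that $u\ne v$ are elements of it in $N(x)$.

Let $\sum_{i=1}^l\mu_iu_i=0$ be a minimal dependence in $E$ with $l\ge3$. Then $\mu_1u_1+\mu_2u_2$ spans the flat $\lin(u_1,u_2)\cap\lin(u_3,\dots,u_l)$. Thus any two independent elements of a class have a combination, with both coefficients nonzero, which spans a flat.

Choose $w$ in the class outside $\lin(u,v)$. There are nonzero multiples $u',v'$ of $u,v$ such that $u'+w$ and $v'+w$ span flats. The complete quadrangle construction of projective geometry gives the flats
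\begin{align*}
\R(u'-v')&=\lin(u'+w,v'+w)\cap\lin(u,v),\\
\R(u'+v'+w)&=\lin(u'+w,v)\cap\lin(v'+w,u),\\
\R(u'+v')&=\lin(u'+v'+w,w)\cap\lin(u,v).
\end{align*}
Hence $\mu u+\nu v\in E$ for some $\mu,\nu>0$. Since $u,v\in N(x)$, its norm is $\mu+\nu$. So $\mu+\nu=1$, which contradicts extremality.

\emph{Part 3.} Let $u_1,\dots,u_k$ belong to different classes, let $\|z\|\le1$, and let $\sigma_i$ be signs. By Part 1 and Lemma~\ref{L:phi},
\[
h_{S_{tz}}\Big(\sum\sigma_iu_i\Big)\ge t\sum|u_i(z)|,\qquad h_{S_{tz}}(\sigma_iu_i)\le t|u_i(z)|+o(t).
\]
Taking $t$ small, we find $x\in t^{-1}S_{tz}$ with every $u_i(x)$ as close as we wish to $\sigma_i|u_i(z)|$. This $x$ lies in every unit ball containing $\pm z$. Split $z=z'+z''$, with $z'=(z+x)/2$ and $z''=(z-x)/2$. Then
\[
y\pm z\in K\quad\Longrightarrow\quad y\pm z'\pm z''\in K\ \text{ for all four choices of signs.}
\]
Given $j$, we can choose the $\sigma_i$ so that $u_j(z')$ is close to $u_j(z)$, while $u_i(z'')$ is close to $u_i(z)$ for $i\ne j$.

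Since $\|\sum u_i\|=k$, we may start from $z\in K$ with all $u_i(z)$ close to $1$. Split it with $j=1$, split the resulting $z''$ with $j=2$, and so on. For any $\eta>0$ we obtain $z_1,\dots,z_k$ with all sums $\sum\pm z_j$ in $K$ and with $u_j(z_j)\ge1-\eta$. Then $\sum_{i\ne j}|u_j(z_i)|\le\eta$, and
\[
(1-2\eta)\max|\mu_j|\le\Big\|\sum\mu_jz_j\Big\|\le\max|\mu_j| .\qedhere
\]
\end{proof}

The next two lemmas concern a uniformly smooth Banach space $Z$. Such a space is reflexive. Each $x\ne0$ has a unique norming functional $J(x)$ of norm one, and $J$ is uniformly continuous on $\|x\|\ge1/2$. We put
\[
\Delta_x(z)=\|x+z\|+\|x-z\|-2\|x\|,\qquad\varrho(t)=\sup\{\Delta_x(z):\|x\|=1,\ \|z\|\le t\}.
\]
Both functions are convex and vanish at the origin.

\begin{lemma}\label{L:smooth}
Let $Z$ be uniformly smooth, of dimension at least three, and satisfy \eqref{P2}. Then $\varrho(t)\le At^2$ for some constant $A$ and all $t>0$.
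\end{lemma}
\begin{proof}
We first compare $\phi$ and $\varrho$. Let $\|x\|=1$, $\|z\|\le1/4$, $J(x)(z)=0$ and $b=\Delta_x(2z)\le1$. Then $1\le\|x\pm2z\|\le1+b$. Using the point $x/(1+b)$ we get $\phi(J(x),2z/(1+b))\le b$. Therefore
\begin{equation}\label{E:up}
\phi(J(x),z)\le\Delta_x(2z),\qquad\text{and}\qquad\phi(g,z)\le\|g\|\,\varrho(2\|z\|)\ \text{ whenever }g(z)=0 .
\end{equation}
Let $M(t)=\sup\{\phi(g,t\xi):\|g\|=\|\xi\|=1,\ g(\xi)=0\}$. We claim that
\begin{equation}\label{E:down}
\varrho(t)\le2M(2t)\qquad(t<1/2).
\end{equation}
Let $\|x\|=1$, $\|z\|\le t$, $f=J(x+z)$ and $f'=J(x-z)$. Then $\Delta_x(z)\le\|f+f'\|-2+t\|f-f'\|$. For real $\mu$, the norm of $f-f'-\mu(f+f')$ is at least $2\min\{|\mu|,1\}$ and at least $\|f-f'\|-2|\mu|$. So it is at least $\|f-f'\|/2$. Hence there is $z'\in\ker(f+f')$ with $\|z'\|\le2t$ and $(f-f')(z')\ge t\|f-f'\|$. If $y\pm z'\in K$, then $f(y+z')+f'(y-z')\le2$. Thus
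\[
\phi(f+f',z')\ge\|f+f'\|-2+(f-f')(z')\ge\Delta_x(z),
\]
which proves \eqref{E:down}.

Put $\delta=1/(3072\lambda^2)$. Choose $\tau\in(0,1/2)$ such that $\|J(x)-J(x')\|\le\delta^2$ whenever $\|x\|=1$ and $\|x-x'\|\le\tau$. Let $\|g\|=\|\xi\|=1$ and $g(\xi)=0$. Since $\dim\ker g\ge2$, the Hahn--Banach theorem and reflexivity give $v\in Z^*$ and $\zeta\in\ker g$ with
\[
\|v\|=\|\zeta\|=v(\zeta)=1,\qquad v(\xi)=0 .
\]
Take a unit vector $x_0$ with $J(x_0)=(g+\delta v)/\|g+\delta v\|$.

Let $t$ be small and $T=16\lambda t$. The sum of $\Delta_{x_0+jT\xi}(T\xi)$ over the integers $0\le j\le\tau/T$ telescopes and is at most $2T$. So one term is at most $2T^2/\tau$. The corresponding point $x_0+jT\xi$ has norm in $[1,2]$. Let $x$ be its normalization and $g'=J(x)$. Then
\[
\Delta_x(8\lambda t\xi)\le2T^2/\tau,\qquad|g'(\xi)|\le\delta^2,\qquad g'(\zeta)\ge\delta/2,\qquad\|g-g'\|\le3\delta .
\]
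Put $\theta=g'(\xi)/g'(\zeta)$ and $\xi'=\xi-\theta\zeta$. Then $|\theta|\le2\delta$, $\|\xi'\|\le2$ and $g(\xi')=g'(\xi')=0$. Apply \eqref{P2} to $g=g'+(g-g')$, and then use \eqref{E:up} and convexity:
\[
\phi(g,2t\xi')\le\Delta_x(4\lambda t\xi')+3\delta\varrho(8\lambda t)\le T^2/\tau+4\delta\varrho(8\lambda t).
\]
It follows that
\[
\phi(g,t\xi)\le\tfrac12\phi(g,2t\xi')+\tfrac12\phi(g,2t\theta\zeta)\le T^2/(2\tau)+3\delta\varrho(8\lambda t).
\]
Together with \eqref{E:down} and the choice of $\delta$, this gives constants $A',t_0>0$ such that
\[
\frac{\varrho(t)}{t^2}\le A'+\frac12\,\frac{\varrho(16\lambda t)}{(16\lambda t)^2}\qquad(0<t\le t_0).
\]
For $t\ge t_0$ we have $\varrho(t)/t^2\le2/t_0$. Iteration gives $\varrho(t)/t^2\le2A'+2/t_0$ for all $t$.
\end{proof}

\begin{lemma}\label{L:hilbert}
Under the assumptions of Lemma~\ref{L:smooth}, $Z$ is isomorphic to a Hilbert space.
\end{lemma}
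\begin{proof}
Define $r$ by $1/(11\lambda r)=80A+8$. The unit ball of a reflexive space has slices of arbitrarily small diameter \cite[Chapter 5]{BL}. So there are a unit vector $x_0$ and $b>0$ such that $\{y\in K:J(x_0)(y)\ge1-b\}$ has diameter at most $r$. Put $a=b/20$.

Let $U\ni x_0$ be a subspace of finite dimension at least three. By Alexandrov's theorem, a convex function on $U$ has a second order expansion almost everywhere. So we can choose a unit vector $x\in U$, with $g=J(x)$ satisfying $\|g-J(x_0)\|\le b/2$, and a quadratic form $Q$ on $U$ such that
\[
\Delta_x(t\xi)=t^2Q(\xi)+o(t^2),\qquad0\le Q(\xi)\le A\|\xi\|^2 .
\]
The slice $\Sigma=\{y\in K:g(y)\ge1-b/2\}$ contains $x$ and has diameter at most $r$.

Let $e_1$ minimize $Q$ on the unit sphere of $U\cap\ker g$. Put
\[
v_1=J(e_1)-J(e_1)(x)\,g,\qquad W=U\cap\ker g\cap\ker v_1 .
\]
We claim that $Q(e_2)\ge a$ for every unit vector $e_2\in W$. Let
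\[
v_2=J(e_2)-J(e_2)(x)\,g-J(e_2)(e_1)\,v_1,\qquad Ty=(v_1(y),v_2(y))\in\R^2 .
\]
Then $Tx=0$, $Te_1=(1,0)$, $Te_2=(0,1)$ and $|Ty|\le5\|y\|$.

Among the functionals $v=\omega_1v_1+\omega_2v_2$ with $|\omega|=1$, choose one for which $w=g+av$ has the largest norm. Then $\|w\|\ge1$, and $g(y)+a|Ty|\le\|w\|$ on $K$. Put $\xi=-\omega_2e_1+\omega_1e_2$, so that $g(\xi)=v(\xi)=0$ and $\|\xi\|\le2$. If $y\pm t\xi\in K$, one of the two signs gives
\[
g(y)+a\sqrt{v(y)^2+t^2}\le\|w\| .
\]
If $y\in\Sigma$, then $|v(y)|\le5r$, and hence $\|w\|-w(y)\ge at^2/(10r+t)$. If $y\notin\Sigma$, then $\|w\|-w(y)\ge b/2-5a=b/4$. So $\phi(w,t\xi)\ge at^2/(11r)$ for small $t>0$. Now \eqref{P2} and \eqref{E:up} yield
\[
\frac{at^2}{11\lambda r}\le\phi(g,t\xi)+\phi(av,t\xi)\le4t^2Q(\xi)+80aAt^2+o(t^2).
\]
Thus $Q(\xi)\ge2a$. Since $Q(e_1)\le Q(e_2)$, we also have $Q(\xi)\le2Q(e_2)$, and the claim follows.

The map $Py=y-g(y)x-v_1(y)e_1$ projects $U$ onto $W$ and has norm at most $4$. Hence the quadratic form $g(y)^2+v_1(y)^2+Q(Py)$ is equivalent to $\|y\|^2$ on $U$, with constants independent of $U$. A pointwise cluster point of these forms, as $U$ increases, is an equivalent quadratic form on $Z$.
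\end{proof}

The second main result combines these lemmas.

\begin{theorem}\label{T:banach}
A real Banach space with property $S(\lambda)$ for some finite $\lambda$ is isomorphic to a Hilbert space or contains cubes.
\end{theorem}
\begin{proof}
Let $Y_0$ have property $S(\lambda)$ and not contain cubes. Consider the Banach spaces $Y$ which have property $S(\lambda)$, contain $Y_0$ isometrically, and are finitely representable in $Y_0$. This family is closed under passing to the ultrapower $\widehat Y$. By Lemma~\ref{L:classes}(3), the number of classes is bounded on the family. By Lemma~\ref{L:classes}(2) and the Krein--Milman theorem, all sets $N(x)$ in these spaces are finite-dimensional.

Every such $Y$ is reflexive. Otherwise James's theorem \cite{Ja} gives, for each $n\ge2$, sequences $x_j^n\in K$ and $g_i^n\in K^*$ with $g_i^n(x_j^n)=1-1/n$ for $i\le j$ and $g_i^n(x_j^n)=0$ for $i>j$. The functionals $g_i=(g_i^n)_n$ on $\widehat Y$ are then linearly independent. They all lie in $N(x)$ for $x=(x_n^n)_n$, a contradiction.

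Choose $Y$ in the family with the largest number $k$ of classes. By reflexivity, $K^*$ is the norm-closed convex hull of $E$. By Lemma~\ref{L:classes}(1), $Y^*$ is then the $\ell_1$-sum of the closed spans of the classes. Accordingly
\[
Y=Z_1\oplus_\infty\dots\oplus_\infty Z_k,\qquad\widehat Y=\widehat Z_1\oplus_\infty\dots\oplus_\infty\widehat Z_k .
\]
Extreme functionals of different summands are inequivalent. By the maximality of $k$, those of each $\widehat Z_j$ form a single class.

Suppose $\dim Z_j\ge3$. By Lemma~\ref{L:classes}(2), each unit vector of $\widehat Z_j$ has only one norming functional. This forces $Z_j$ to be uniformly smooth. Indeed, unit vectors with $\|x_n-x_n'\|\to0$ and with norming functionals staying apart would give two norming functionals at $(x_n)$. For $g\in Z_j^*$ and $z\in Z_j$, the value $\phi(g,z)$ is the same in $Z_j$ as in $Y$, so $Z_j$ satisfies \eqref{P2}. By Lemma~\ref{L:hilbert}, $Z_j$ is isomorphic to a Hilbert space. The other summands have dimension at most two. Hence $Y$, and with it $Y_0$, is isomorphic to a Hilbert space.
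\end{proof}

\begin{corollary}\label{C:main}
Let a regular, positively curved norm on $\R^\infty$ have $\Lambda<\infty$. Then it is equivalent to an inner product norm on $\R^\infty$, or the space contains cubes. For a regular, positively curved norm with neither property, $\Far(\lambda)$ is NP-hard for every $\lambda$.
\end{corollary}
\begin{proof}
The ultraproduct of the spaces $(\R^n,\|\cdot\|)$ contains $\R^\infty$ isometrically and is finitely representable in it. It has property $S(\Lambda)$ by Lemma~\ref{L:S}. Apply Theorem~\ref{T:banach}, and then Theorem~\ref{T:main}(2).
\end{proof}

\section{An Application}
We now settle the problem for the $\ell_p$ norms. For $p=\infty$ the set $\C$ is a box and the problem is trivial.

\begin{theorem}\label{T:lp}
For the Euclidean norm, $\Far(\lambda)$ is solvable in polynomial time if $\lambda\ge1$ and is NP-hard if $\lambda<1$. For the $\ell_p$ norm with rational $p\in[1,\infty)$, $p\ne2$, it is NP-hard for every $\lambda$.
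\end{theorem}
\begin{proof}
For $p=2$ we have $\Lambda=1$ and Theorem~\ref{T:main} applies. The positive half is the result of \cite{CGC}.

Let $p>2$. For $g^T\xi=0$,
\[
\kappa(g,\xi)=(p-1)\|g\|_*\sum_i\big(|g_i|/\|g\|_*\big)^{\frac{p-2}{p-1}}\xi_i^2 .
\]
Take $\xi=(0,1,-1)$ and the two functionals $(1,0,0)$ and $(0,t,t)$. As $t\downarrow0$, the sum on the right of \eqref{E:Lambda} is $O(t)$, while the left side has order $t^{(p-2)/(p-1)}$. Hence $\Lambda=\infty$, and Theorem~\ref{T:main}(2) applies.

For $1\le p<2$ the norm is not regular, and we argue directly. We reduce from One-in-Three Satisfiability without negations \cite{GJ}, with $\nu$ variables. Let $P$ consist of the $y\in[-1,1]^\nu$ with $y_i+y_j+y_l=-1$ for every clause $\{i,j,l\}$. It contains $(-1/3,\dots,-1/3)$. The maximum of $\|y\|_p^p$ on $P$ is $\nu$ for a satisfiable instance. Otherwise it is at most $\nu-1/3$, because a point with all $|y_i|>2/3$ rounds to a solution.

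Let $n=2\nu+1$ and $\Pi=\{(0,y,-y):y\in P\}$. This polytope is described by polynomially many inequalities $\sigma^Tx\le b$ with $\sigma\in\{\pm1\}^n$ and $|b|\le2$. To see this, note that the subspace $\{(0,y,-y)\}$ is cut out by the vectors $(\pm1,\sigma',\sigma')$, where $\sigma'$ runs over a basis of sign vectors. On that subspace the vectors $(1,\sigma',\sigma'')$ give all functionals $2a^Ty$ with $a\in\{0,\pm1\}^\nu$.

For small $\delta>0$, replace each inequality by the ball of radius $R=n^{1/p}$ centered at $-(1-t)\sigma$, where $t=b\delta/n+5\delta^2$. This ball lies in the half-space $\sigma^Tx\le b\delta+5n\delta^2$. For $x\in\delta\Pi$, the numbers $v_i=\sigma_ix_i-t$ satisfy $|v_i|\le2\delta$ and $\sum v_i\le-5n\delta^2$. Therefore
\[
\|x+(1-t)\sigma\|_p^p=\sum(1+v_i)^p\le\sum\big(1+pv_i+v_i^2\big)\le n(1-\delta^2).
\]
So $\C$ contains the $\delta^2/2$-neighborhood of $\delta\Pi$. By Hoffman's bound \cite{Ho}, a point violating each inequality of $\delta\Pi$ by at most $\theta$ is within $2^{\mathrm{poly}(n)}\theta$ of it. Hence $\C$ lies within $O_*(\delta^2)$ of $\delta\Pi$.

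Take $c=(-\rho,0,0)$ with $\rho=\lambda n+1$. Then $d(c,\C)>\lambda R$ for small $\delta$, and on $\delta\Pi$
\[
\|x-c\|_p^p=\rho^p+2\delta^p\|y\|_p^p .
\]
Since $p<2$, the gap $2\delta^p/3$ dominates the error $O_*(\delta^2)$ for a suitable $\delta=2^{-\mathrm{poly}(n)}$. Rounding $R$ to accuracy $\delta^3$ and taking $\epsilon=\delta^3$ affects none of these estimates.
\end{proof}

\begin{remark}
Both alternatives of Corollary~\ref{C:main} occur with $\Lambda=1$. The Euclidean norm gives the first. For the second, take the unit ball $\{F\le1\}$, where
\[
F(x)=\sum_j\omega_j\big(\cosh(jx_j)-1\big),\qquad\omega_j=\frac1{\cosh j-1}.
\]
We have $\omega_j(\cosh(j/2)-1)=1/(4\cosh^2(j/4))$, and these numbers sum to at most $1$. So $\|x\|_\infty\le\|x\|\le2\|x\|_\infty$, and the norm is not equivalent to an inner product norm. On $[-1,1]^n$ the first three derivatives of $F$ are polynomially bounded and $\nabla^2F\succeq2^{-O(n)}I$, while $x^T\nabla F(x)\ge1$ on the unit sphere. Hence the norm is regular and positively curved.

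In $\R^n$ write $g=t(g)\nabla F(q(g))$ with $t(g)>0$. For $g^T\xi=0$,
\[
\kappa(g,\xi)=t(g)\,\xi^T\nabla^2F(q(g))\,\xi=\sum_{j\le n}j^2\xi_j^2\sqrt{\omega_j^2\,t(g)^2+g_j^2/j^2}.
\]
The equation $F(q(g))=1$ says that $t(g)$ is the gauge of the convex body
\[
\Big\{g:\sum_{j\le n}\Big(\sqrt{\omega_j^2+g_j^2/j^2}-\omega_j\Big)\le1\Big\}.
\]
So $t$ is subadditive, and therefore so is $\kappa(\cdot,\xi)$ on $\xi^\perp$. This gives $\Lambda=1$.
\end{remark}

\begin{remark}
The threshold also takes arbitrarily large finite values. For rational $\theta\in(0,1)$ consider the unit ball $\sum_j((1-\theta)x_j^2+\theta x_j^4)\le1$, whose norm is regular and positively curved. For $g^T\xi=0$, the ratio $\kappa(g,\xi)/(\|g\|_*|\xi|^2)$ lies between $(1-\theta)/2$ and $6$, so $\Lambda\le12/(1-\theta)$. As $\theta\to1$, the function $\kappa$ converges pointwise to that of $\ell_4$, and hence $\Lambda\to\infty$.
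\end{remark}

\section{Conclusion and future work}
For regular, positively curved norms, convex programming solves $\Far(\lambda)$ for every $\lambda$ at which any polynomial algorithm does, unless $\mathrm P=\mathrm{NP}$. Such a $\lambda$ exists only if the space is isomorphic to an inner product space or contains cubes.

Two questions remain. Our reductions use exponentially small accuracy, so the threshold for algorithms polynomial in $1/\epsilon$ may be lower than $\Lambda$. We also do not know whether positive curvature can be removed from Theorem~\ref{T:main}(1) and Corollary~\ref{C:main}.

\end{document}
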